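\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ind}[1]{\mathbf 1[#1]}

\title{Kernel $k$-groups in Hilbert Spaces Can Take Stretched-Exponential Time Despite Noise and Random Starts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel $k$-groups clusters data by moving one point at a time, and it is the engine of the kernel biclustering algorithm AKKB. We show that randomization does not give it a polynomial running time when it is run to a local optimum in exact arithmetic. For the Gaussian kernel with the median heuristic, we construct $n\geq k^3$ points on which the usual algorithm makes $2^{\Omega(\sqrt k)}$ moves from $99\%$ of all random starts. This remains true after an arbitrary perturbation of size $n^{-8}$. With a fixed bandwidth, the order of the data may also be shuffled. A second construction covers every smooth, decreasing radial similarity, including those of the energy distance and of ordinary $k$-means. After a random perturbation of inverse polynomial size, there is with high probability a start from which \emph{every} pivot rule needs $2^{n^{1/4}}$ moves. Hence no pivot rule gives Hartigan's method polynomial smoothed complexity over worst-case starts. In both constructions the number of clusters grows and the dimension is at least $n$.
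\end{abstract}

\section{Introduction}

Kernel methods allow one to cluster curves and other complex objects without a parametric model. Fran\c{c}a, Rizzo and Vogelstein \cite{FRV} derived such a method, kernel $k$-groups, from the energy distance. They optimize its objective by Hartigan's method \cite{HW}, which transfers a single point whenever this helps. Matabuena, Vidal, Madrid Padilla and Sejdinovic \cite{AKKB} built the biclustering algorithm AKKB on this routine, using a Gaussian kernel, the median heuristic and random restarts.

An efficient optimizer with guarantees is one of the stated aims of \cite{AKKB}, which reports the cost $O(k^2n^2p^2)$ for $n$ individuals, $p$ covariates and $k$ clusters. The argument given there does not bound the number of passes through the data. That number is the subject of this paper.

The question has been studied mainly for the linear kernel. Lloyd's algorithm can take exponential time \cite{Vat}, and superpolynomial time from random centers \cite{AV}. These examples are fragile. After a small Gaussian perturbation of the data, its expected running time from the worst start is polynomial \cite{AMR}; one says that its \emph{smoothed complexity} is polynomial. The same holds for single-vertex moves in Max-Cut on complete graphs \cite{ABPW}.

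Hartigan's method escapes many fixed points of Lloyd's algorithm \cite{TV,Led}, and Telgarsky and Vattani conjectured that it too has polynomial smoothed complexity (see \cite{TV,MvR}). Manthey and van Rhijn \cite{MvR} gave an exponential worst-case example, together with the smoothed bound $k^{12kd}$ times a polynomial in dimension $d$. Manthey, Morawietz, van Rhijn and Sommer \cite{MMRS} obtained instances that are slow for every \emph{pivot rule}, that is, for every way of choosing among improving moves. These lower bounds use unperturbed data and a specially chosen start. Michel and Scott \cite{MS} proved a superpolynomial smoothed lower bound for a different algorithm, 3-FLIP for Max-Cut, with a specially chosen sequence of moves.

One could therefore hope that noise, a random start or a good pivot rule makes kernel $k$-groups fast. We show that for the Gaussian kernel the algorithm can be slow although the data are perturbed, the start is random and the moves are the usual ones. We also show that, over worst-case starts, neither another smooth radial kernel nor another pivot rule is a remedy.

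\subsection{Outline of contributions}

All results concern exact arithmetic, a growing number of clusters and a Hilbert space of dimension at least $n$, such as $L^2([0,1])$.
\begin{enumerate}
\item For the Gaussian kernel and $n\geq k^3$, we find a ball of data sets, of inverse polynomial radius, on which most random starts lead to $2^{\Omega(\sqrt k)}$ moves (Theorem~\ref{thm:gauss}). This holds for the median heuristic with the stored order of the data, and for a fixed bandwidth with the stored or a random order. After the first pass, the pivot rule is arbitrary.
\item Consequently the first stage of AKKB, run to convergence, has no polynomial bound on its expected cost.
\item For every smooth, decreasing radial similarity, we prove a smoothed lower bound $2^{n^{1/4}}$ for all pivot rules at once (Theorem~\ref{thm:all}). As in \cite{AMR,MvR}, the start may here depend on the perturbed data. Thus the conjecture of Telgarsky and Vattani fails for every pivot rule.
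\end{enumerate}

The spin system in the first proof is that of \cite[Section 2]{MS}, with its tie-breaking weights rescaled. Tuning gains by random subset sums is also an idea of \cite{MS}, based on \cite{Lue}. The second proof uses request and acknowledgement signals, as in asynchronous circuits \cite{Sut}.

\subsection{Notation}

Let $X_1,\dots,X_n$ belong to a real Hilbert space $\mathbb H$. We identify points with their indices. For symmetric weights $w_{uv}$, a nonempty set $B$ and a point $x\notin B$, put
\[
w(x,B)=\sum_{u\in B}w_{xu},\quad V(B)=\frac1{|B|}\sum_{\{u,v\}\subset B}w_{uv},\quad \mu(x,B)=V(B\cup\{x\})-V(B).
\]
Pairs always consist of distinct points. Constants $c,C$ and those in $O(\cdot)$ are absolute unless stated otherwise.

\subsection{Outline of the paper}

Section~\ref{sec:models} describes the algorithm and states the theorems. Section~\ref{sec:disc} discusses their scope. The proofs are in Appendix~\ref{sec:proofs}.

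\section{Mathematical models}\label{sec:models}

\subsection{Preliminary models}

\subsubsection{The clustering objective}

Let $w_{uv}=f(\norm{X_u-X_v}^2)$. Kernel $k$-groups maximizes $\sum_{a=1}^kV(C_a)$ over partitions into $k$ nonempty clusters. For a radial kernel, the objective $\sum_aQ_a/|C_a|$ of \cite{FRV,AKKB} equals $kf(0)+2\sum_aV(C_a)$. The Gaussian kernel is $f(t)=e^{-t/\sigma^2}$, and the \emph{median heuristic} takes $\sigma$ to be the median pairwise distance. The choices $f(t)=-\sqrt t$ and $f(t)=-t$ give energy clustering and ordinary $k$-means.

\subsubsection{Optimization algorithm}

A \emph{move} transfers a point $x$ from a cluster $A$ with $|A|\geq2$ to another cluster $B$. Its gain is $\mu(x,B)-\mu(x,A\setminus\{x\})$. We say that $B$ \emph{offers} $\mu(x,B)$ to $x$, and that the current cluster offers $\mu(x,A\setminus\{x\})$. A move is \emph{improving} if its gain is positive, and a \emph{local optimum} is a partition with no improving move.

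A \emph{random start} gives the points independent uniform labels in $\{1,\dots,k\}$. A \emph{sweep} visits every point once and, unless the point is alone, places it in a cluster with the best offer. The usual algorithm repeats sweeps until it reaches a local optimum.

\subsection{Computational theory}

\subsubsection{The Gaussian kernel from a random start}

\begin{theorem}\label{thm:gauss}
Let $T,k\geq2$, $n\geq k^3$ and $\dim\mathbb H\geq n$. Consider the Gaussian kernel in one of two settings:
\begin{enumerate}
\item[(a)] $\sigma$ is given by the median heuristic, and the first sweep uses the order $1,\dots,n$;
\item[(b)] $\sigma=1$, and the first sweep uses either that order or a uniformly random order independent of the start.
\end{enumerate}
In each setting there are points $x_1,\dots,x_n$ of norm at most $5n$ with the following property. Let $X_1,\dots,X_n$ be any points with $\norm{X_i-x_i}\leq n^{-8}$. With probability at least $1-CT/\sqrt k$, a random start and one sweep produce a partition from which every sequence of improving moves to a local optimum has length at least $3^{T-1}$.
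\end{theorem}

Take $k=\lfloor n^{1/3}\rfloor$ and let $T$ be a small multiple of $\sqrt k$. For large $n$, the usual algorithm then makes $2^{\Omega(n^{1/6})}$ moves, and hence $2^{\Omega(n^{1/6})}$ sweeps, with probability at least $0.99$. The first stage of AKKB runs this algorithm on the rows of the data matrix. The bound therefore applies to AKKB whenever the rows range over a space of dimension at least $n$, for example with $p\geq n$ scalar covariates or $p\geq k$ functional ones.

The proof uses the fact that noise changes Gaussian weights only multiplicatively, so weights of very different sizes survive it. The difficulty is the factor $1/|B|$ in $V$, through which one heavy pair affects every move into or out of its cluster. Each scale thus needs clusters of its own, and the algorithm must be made to build them from a random partition.

\subsubsection{Arbitrary kernels and pivot rules}

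\begin{theorem}\label{thm:all}
Let $f$ be twice continuously differentiable near $1$, with $f'(1)<0$. For all $n\geq n_0(f)$ there is $k=O(n^{3/4}\log^4n)$ with the following property. Let $\dim\mathbb H\geq n$, and let $\xi_1,\dots,\xi_n$ be any random elements of $\mathbb H$ with
\[
\mathbb P\bigl(\max_i\norm{\xi_i}>n^{-24}\bigr)\leq1/n .
\]
Then there are deterministic points $x_1,\dots,x_n$ in the unit ball for which the following holds with probability at least $1-2/n$. The data $X_i=x_i+\xi_i$ have a partition into $k$ clusters from which every sequence of improving moves to a local optimum has length at least $2^{n^{1/4}}$.
\end{theorem}

For $f(t)=-t$, $\mathbb H=\mathbb R^n$ and independent Gaussian noise of standard deviation $n^{-25}$, this is the model of \cite{MvR}, up to a translation and a factor $2$ in scale. So Hartigan's method has superpolynomial smoothed complexity under every pivot rule, in contrast with Lloyd's algorithm. All pairwise distances in this construction are close to $1$, so the effect does not depend on small kernel values.

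\section{Discussion and future work}\label{sec:disc}

Finite termination and a polynomial cost per sweep do not add up to an efficient algorithm, even on perturbed data. For the Gaussian kernel, random restarts do not close the gap either.

The long runs consist mostly of extremely small gains. If the weights lie in $[0,1]$ and a move must gain at least $\tau$, there are at most $n/(2\tau)$ moves, because the objective lies in $[0,n/2]$. Our results show that this polynomial guarantee is lost without the tolerance. They make no claim about typical data.

We have not treated a fixed number of clusters, a fixed dimension, or the median heuristic together with a shuffled order. We also do not know whether Theorem~\ref{thm:gauss} has an analogue for the linear kernel.

\appendix
\section{Mathematical Proofs}\label{sec:proofs}

\subsection{Basic identities}

\begin{lemma}\label{lem:id}
Let $B$ be nonempty, $x\notin B$ and $S\cap B=\emptyset$. Then
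\begin{align}
\mu(x,B)&=\frac{w(x,B)-V(B)}{|B|+1},\label{eq:mu}\\
V(B\cup S)&=V(B)+\sum_{v\in S}\mu(v,B)+\sum_{\{u,v\}\subset S}\frac{w_{uv}-\mu(u,B)-\mu(v,B)}{|B|+|S|}.\label{eq:id}
\end{align}
\end{lemma}

\begin{proof}
The total weight within $B\cup S$ is $|B|V(B)+\sum_{v\in S}w(v,B)+\sum_{\{u,v\}\subset S}w_{uv}$. Taking $S=\{x\}$ gives \eqref{eq:mu}. For \eqref{eq:id}, substitute $w(v,B)=V(B)+(|B|+1)\mu(v,B)$ and note that each $v$ lies in $|S|-1$ pairs.
\end{proof}

We record three consequences of the definitions and of \eqref{eq:mu}.
\begin{itemize}
\item Replacing every $w_{uv}$ by $\alpha w_{uv}+\beta$, with $\alpha>0$, multiplies all gains by $\alpha$.
\item Changing each weight within $B\cup\{x\}$ by at most $e$ changes $\mu(x,B)$ by at most $2e$.
\item Suppose that $x$ and $b$ points of $B$ have mutual weights $1$, and that the other $d$ points of $B$ carry only zero weights. Then $\mu(x,B)$ equals
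\begin{equation}\label{eq:theta}
\theta(b,d)=\frac12-\frac{d(d+1)}{2(b+d)(b+d+1)} .
\end{equation}
\end{itemize}
The function $\theta$ strictly increases in $b$ if $d\geq1$, and strictly decreases in $d$ if $b\geq1$. We set $\theta(0,0)=0$.

\subsection{Proof of Theorem~\ref{thm:gauss}}

We may assume that $T/\sqrt k$ is below a small constant, since otherwise there is nothing to prove. In particular $k$ is large.

\subsubsection{A spin system}

Let $s_i=8^{-i}$. Each stage $i=1,\dots,T-1$ has spins $y_{i,1},\dots,y_{i,8}\in\{\pm1\}$. Stage $T$ has one spin, denoted by both $y_{T,1}$ and $y_{T,8}$. With $(g_1,\dots,g_7)=(7,5,5,3,3,1,1)$, put
\begin{multline*}
\Psi(y)=y_{1,1}+\sum_{i<T}s_i\Bigl[\sum_{j=1}^7g_jy_{i,j}y_{i,j+1}+y_{i+1,1}(y_{i,2}-y_{i,4}+y_{i,6})\\
+\tfrac1{32}\,y_{i+1,8}(y_{i,3}-y_{i,5}+y_{i,7})\Bigr].
\end{multline*}

\begin{lemma}[after \cite{MS}]\label{lem:spin}
Flipping a spin of stage $i$ changes $\Psi$ by at least $s_i/16$ in absolute value. From $y\equiv-1$ there is a unique maximal sequence of flips that increase $\Psi$, and its length is at least $3^{T-1}$.
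\end{lemma}

\begin{proof}
Define the \emph{drive} of stage $i>1$ as the sign of $y_{i-1,2}-y_{i-1,4}+y_{i-1,6}$. The drive of stage $1$ is $+1$. By inspection, the coefficient of $y_{i,j}$ in $\Psi$ has absolute value at least $s_i/32$, and its sign is
\begin{itemize}
\item the drive, for $j=1$ and for the spin of stage $T$;
\item $y_{i,j-1}$, for $j=2,4,6,8$;
\item the majority of $y_{i,j-1}$, $y_{i,j+1}$ and $y_{i+1,8}$, for $j=3,7$;
\item the majority of $y_{i,4}$, $y_{i,6}$ and $-y_{i+1,8}$, for $j=5$.
\end{itemize}
Suppose that all spins of stages $\geq i$ equal $-\epsilon$ and that the drive of stage $i$ is held at $\epsilon$. We claim that these stages have a unique maximal improving sequence $Z_i$, that it ends with all their spins equal to $\epsilon$, and that it flips $y_{i,8}$ only in its last step. This is clear for $i=T$. For $i<T$, the rules above and the claim for $i+1$ leave exactly one improving flip at each time, and give
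\[
Z_i=1,\,2,\,Z_{i+1},\,3,\,4,\,Z_{i+1},\,5,\,6,\,Z_{i+1},\,7,\,8 .
\]
The three copies of $Z_{i+1}$ have drives $\epsilon,-\epsilon,\epsilon$. Spins $3,5,7$ each wait for the last flip of the preceding copy, and the final state has no improving flip. Hence $|Z_1|\geq3^{T-1}$.
\end{proof}

\subsubsection{The weights}

Represent each spin by a point, called a \emph{token}. There will be special clusters $1,\dots,T+1$, called \emph{rooms}. A token $v$ of stage $i$ sits in room $a_v=i$ if its spin is $-1$, and in room $a_v=i+1$ otherwise. Thus at most $16$ tokens use a given room.

For two tokens of one stage, $y_uy_v=2\cdot\ind{a_u=a_v}-1$. If $v$ is one stage after $u$, then $y_uy_v=1+y_u-y_v-4\cdot\ind{a_u=a_v}$. So, up to a constant,
\begin{equation}\label{eq:score}
\Psi=\sum_vh(v,a_v)+\sum_{\{u,v\}}J_{uv}\ind{a_u=a_v}.
\end{equation}
Here $h(v,\cdot)$ and $J_{uv}$ are $O(s_i)$ for $v$ of stage $i$, and $J_{uv}=0$ if the stages differ by more than one.

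Put $N=\lceil\sqrt k\rceil$, $W_a=n^3s_a$, $\varphi=s_T/n$, $\Omega=e^{n^2-1}$ and $\eta=n^{-5}$. Room $a$ has a set $B_a$ of $N$ points, one \emph{hub} and $N-1$ \emph{leaves}. The total number $M$ of hubs, leaves and tokens is $O(T\sqrt k)$, so $M\leq k-3$. In setting (a) only, there is also a \emph{crowd} of $\lceil0.8n\rceil$ points. The remaining points, at least $n/6$ of them, are \emph{fillers}. The stored order is crowd, leaves, hubs, tokens, fillers. The nominal weights $\hat w$ are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
hub $a$ and one of its leaves & $W_a$\\
hub $a\in\{i,i+1\}$ and token $v$ of stage $i$ & $(1-\frac1N)W_a+(N+1)(ns_i+h(v,a))$\\
tokens $u,v$ of stages $i,j$, $|i-j|\leq1$ & $n(s_i+s_j)+NJ_{uv}$\\
two fillers & $\varphi$\\
two crowd points & $\Omega$\\
any other pair & $0$\\
\hline
\end{tabular}
\end{center}
Since $N\leq n^{1/6}+1$, the second entry lies between $(1-1/N)W_a$ and $W_a$, and the third is positive.

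Call $w$ \emph{faithful} if $|w_{uv}-\hat w_{uv}|\leq\eta\hat w_{uv}$ when $\hat w_{uv}>0$, and $0\leq w_{uv}\leq\eta\varphi$ otherwise. For faithful weights, \eqref{eq:mu} gives
\begin{equation}\label{eq:upper}
\mu(x,B)\leq\frac{w(x,B)}{|B|+1},\qquad\text{and so}\quad\mu(x,B)\leq\eta\varphi\ \text{ if }\hat w(x,B)=0 .
\end{equation}
Call a partition \emph{assembled} if room $a$ consists of $B_a$ and some tokens, every token is in one of its two rooms, the crowd (if any) is a cluster, and all other clusters contain only fillers.

\begin{lemma}\label{lem:assembled}
Let the weights be faithful and the partition assembled. A move of a token to its other room is improving if and only if it increases $\Psi$. Every other improving move transfers a filler between two clusters of fillers.
\end{lemma}

\begin{proof}
For nominal weights, $\mu(v,B_a)=ns_i+h(v,a)$ when $v$ has stage $i$ and $a\in\{i,i+1\}$. Each pair term of \eqref{eq:id} is then
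\[
\frac{NJ_{uv}-h(u,a)-h(v,a)}{N+|S|}=J_{uv}+O(s_a/N).
\]
Passing to faithful weights changes the offers of these two rooms by $O(\eta W_i)=O(s_i/n^2)$. So both offer $v$ the value $ns_i+O(s_i)$, and the gain of a move between them is the change of $\Psi$ plus $O(s_i/N)$. Lemma~\ref{lem:spin} gives the first assertion.

Any other room $a$, with contents $B$, has $w(v,B)=O(ns_a)$ and $V(B)\geq W_a/2$, so its offer to $v$ is negative. The remaining clusters offer at most $\eta\varphi$.

Let $x$ be a leaf of hub $a$, and let $B$ be the rest of its room, with $t=|B|\leq N+15$. Nominally, $B$ has $t-1$ pairs of weight at most $W_a$, and its other pairs weigh $O(ns_a)$ in total. Hence $V(B)\leq W_a(1-1/(2t))$, and the nominal offer is at least $W_a/(2t(t+1))$. The actual offer is therefore at least $W_a/n$, while every other cluster offers at most $\eta\varphi$.

Hub $a$ is offered at least $W_a/2$ by its room, and at most $17W_a/N$ elsewhere by \eqref{eq:upper}. A crowd point is offered at least $\Omega/3$ by its cluster. A filler that is not alone is offered at least $\varphi/3$ by its cluster. Both are offered at most $\eta\varphi$ by clusters of another kind.
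\end{proof}

\subsubsection{The first sweep}

\begin{lemma}\label{lem:sweep}
Let the weights be faithful. With probability $1-O(T/\sqrt k)$, the first sweep ends in an assembled partition with $y\equiv-1$.
\end{lemma}

\begin{proof}
Consider the following events.
\begin{enumerate}
\item[(G1)] The hubs and tokens have distinct labels, and no three leaves of one hub share a label.
\item[(G2)] Every hub is visited after at least $30$ of its leaves.
\item[(G3)] At each visit of a hub, leaf or token, there is $r\geq k/2$ such that every label is carried by between $r$ and $1.1r$ unvisited fillers.
\end{enumerate}
Event (G1) fails with probability $O(T^2/k+TN^3/k^2)$. Event (G2) holds in the stored order, and fails in a random order with probability at most $30(T+1)/N$. The last $\lfloor n/k\rfloor\geq k^2$ points are fillers in the stored order, and also in a random order except with probability $M/k$. Given such an order, Chernoff's bound shows that (G3) fails with probability at most $2kMe^{-ck}$. All these probabilities are $O(T/\sqrt k)$. Assume that the three events hold. In particular every cluster initially contains fillers.

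\emph{The crowd, in setting (a).} Leave out the first crowd point. Let $b_a$ and $d_a$ count the crowd points and the other points with label $a$, and let $A$ be the set of maximizers of $\theta(b_a,d_a)$.

Any given point $x$ outside the crowd has its label in $A$ with probability at most $1/k$. To see this, fix all other labels, and choose a maximizer $a^\circ$ for the counts without $x$. Its value is positive. If $x$ receives a label $a\neq a^\circ$, then the value of $a$ either is zero or strictly decreases, so $a\notin A$.

Summing over $x$ gives $\mathbb E\sum_{a\in A}d_a\leq\frac1k\sum_ad_a$. Let $\mathcal E$ be the event that all $b_a$ and $d_a$ are within a factor $2$ of their means. It fails with probability at most $4ke^{-ck}$, and $\mathbb E(|A|\mathbf 1_{\mathcal E})\leq2$. Given counts satisfying $\mathcal E$, the second crowd point has any particular label with probability at most $2/k$. So, except with probability $O(T/k)$, no hub or token has its label in $A$, and neither does the second crowd point. Assume this too.

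A cluster with $b$ other crowd points and $d$ further points offers a crowd point $\Omega\theta(b,d)$, up to $2\eta\Omega$. Distinct values of $\theta$ differ by at least $1/(2n^4)$, so the error can only break ties. The first crowd point therefore ends in some $a^*\in A$. The second comes from another cluster and finds that $a^*$ now makes the strictly best offer. From then on, not counting the visited point, $a^*$ has at least $b_{a^*}+1$ crowd points and each other cluster $a$ has at most $b_a$. Hence the whole crowd ends in $a^*$, which contains no hub or token.

\emph{The other points, in both settings.} We show by induction along the sweep that hubs stay, leaves join their hub, tokens of stage $i$ join hub $i$, and fillers end in clusters containing only fillers.

Since $M\leq k-3$, there are always at least two clusters containing only fillers. Such a cluster offers a filler at least $\varphi/2-2\eta\varphi$. Any other cluster offers at most $\varphi/2-\varphi/n^2+2\eta\varphi$. This follows from \eqref{eq:theta}, because weights among non-fillers only lower the offer. So a visited filler behaves as claimed, trivially so if it is alone.

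Now let a hub, leaf or token be visited, and take $r$ from (G3). Every cluster has at least $r$ other points. By induction, the cluster of hub $a$ contains only unvisited fillers, points of $B_a$, tokens of stage $a$ and at most $2T$ leaves of other hubs. Without the visited point, it has at most $1.2r-1$ points, and its value $V$ is at most $O(N/r)W_a+2n\varphi\leq W_a/100$. We apply \eqref{eq:mu} and \eqref{eq:upper}.
\begin{itemize}
\item A leaf of hub $a$ is offered at least $0.7W_a/r$ by the cluster of its hub, and at most $\eta\varphi$ elsewhere.
\item A token of stage $i$ is offered at least $0.7W_i/r$ by the cluster of hub $i$. Since $W_{i+1}=W_i/8$, it is offered at most $W_i/(7r)$ elsewhere.
\item Hub $a$ is offered at least $24W_a/r$ by its own cluster, by (G2). Any other cluster has at most $2$ of its leaves and $16$ of its tokens, and offers at most $19W_a/r$.
\end{itemize}
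This completes the induction, and the resulting partition is as stated.
\end{proof}

\subsubsection{The points}

For distinct points $u,v$ outside the crowd, let $\Lambda_{uv}=\log\max(\hat w_{uv},\eta\varphi/2)$, and put $\Lambda_{uu}=0$. Then $|\Lambda_{uv}|=O(T+\log n)\leq n$. Hence $\frac12(n^2I+\Lambda)$ is diagonally dominant, and is the Gram matrix of vectors $x_u\in\mathbb R^n\subset\mathbb H$. They satisfy
\[
\norm{x_u}=n/\sqrt2,\qquad e^{n^2}e^{-\norm{x_u-x_v}^2}=e^{\Lambda_{uv}} .
\]
In setting (a), place the $j$th crowd point at $4n\mathbf e_1+\mathbf e_j/\sqrt2$, where $(\mathbf e_j)$ is the standard basis. Crowd points are at distance $1$ from each other and at least $2n$ from the rest. Their pairs make up more than $60\%$ of all pairs, so the median distance is $1$.

A perturbation of size $n^{-8}$ changes every distance, and the median, by at most $2n^{-8}$. It therefore changes each exponent $\norm{X_u-X_v}^2/\sigma^2$ by $O(n^{-6})$. So the Gaussian weights, multiplied by $e^{n^2}$, are faithful.

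By Lemma~\ref{lem:sweep}, the first sweep gives an assembled partition with $y\equiv-1$, with the required probability. By Lemma~\ref{lem:assembled}, the partition stays assembled under improving moves, and it is not a local optimum while some flip increases $\Psi$. Lemma~\ref{lem:spin} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:all}}

Noise now changes the weights additively, and the start has to cancel it to exponential precision. In \eqref{eq:id}, the choice of $B$ can tune the numbers $\mu(v,B)$ but not the weights $w_{uv}$. This leaves one constraint for each even cycle of interacting tokens. We therefore build a system whose cycles are long and edge-disjoint, and meet each constraint by choosing the points along the cycle.

\subsubsection{A system with long cycles}

Each token has a list of rooms, and some pairs of tokens are \emph{linked}. A configuration is \emph{admissible} if any two tokens in the same room are linked. A \emph{step} moves one token within its list, preserves admissibility and increases a score $\Psi$ defined below.

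Fix an even $L\geq2$. A \emph{chain} from $(u,A)$ to $(v,A')$ consists of $L$ new tokens, each with an \emph{entry} room and an \emph{exit} room. The first entry is $A$ and the last exit is $A'$. Every other exit is a new room, which is also the entry of the next token. Directed links run from $u$ through the $L$ tokens to $v$.

For $1\leq i\leq T$, token $r_i$ has entry rooms $P_i^0,P_i^1$ and exit room $R_i$. Token $e_i$ has entry room $E_i$ and exit rooms $P_i^0,P_i^1$. Token $r_0$ has a private entry room and exit room $R_0$. Stage $i$ consists of $r_i$, $e_i$ and, for $s=0,1$,
\begin{itemize}
\item \emph{request chain} $s$, from $(r_{i-1},R_{i-1})$ to $(r_i,P_i^s)$;
\item \emph{answer chain} $s$, from $(e_i,P_i^s)$ to $(e_{i-1},E_{i-1})$.
\end{itemize}
There is no token $e_0$, so the answer chains of stage $1$ simply end in a room $E_0$. Stage $T+1$ is a single chain from $(r_T,R_T)$ to $(e_T,E_T)$.

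Each room is on at most four lists, and linked tokens have exactly one common room. The undirected cycles of links are formed by pairs of request chains or pairs of answer chains. They are edge-disjoint and have length $2L+2$.

Give the last tokens of the answer chains of stage $1$ \emph{strength} $2$. A token $v$ whose successors have strength $c$ gets strength $c_v=c+2$, except that $c_{r_i}=2c+2$. All strengths are $O(2^TTL)$. The score $\Psi$ is the sum of the following terms:
\begin{itemize}
\item $1$ for each token in an exit room, and $2$ for each $e_i$ in $E_i$ with $i<T$;
\item $c_v\ind{u\in A\text{ or }v\in A}$ for each link $u\to v$ that opens a request chain $0$, where $A$ is the common room;
\item $c_v\ind{u\in A,\ v\notin A}$ for each link $u\to v=e_i$ that closes an answer chain $1$;
\item $c_v\ind{u\in A,\ v\in A}$ for every other link $u\to v$.
\end{itemize}
This has the form \eqref{eq:score}, with integer coefficients of size $O(2^TTL)$ and with $J$ supported on links.

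\begin{lemma}\label{lem:relay}
There is an admissible configuration from which every maximal sequence of steps has length at least $2^T$. In every configuration reachable from it, each admissible move changes $\Psi$ by a nonzero integer.
\end{lemma}

\begin{proof}
The \emph{utility} of a room for $v$ is the score with $v$ in that room minus the score with $v$ absent. A chain token, or a token $r_i$, is \emph{called} to an entry room if its predecessor is in that room. For the first token of a request chain $0$, this condition is reversed. Such a token $v$ has utility $c_v$ in an entry room to which it is called, $0$ in any other entry room, and between $1$ and $c_v-1$ in its exit room. Thus it wants to obey a call, and otherwise to be in its exit room.

A chain is \emph{settled} if all its tokens are where they want to be. Since $L$ is even, its last token is then in its exit room exactly when its first token is called. If that call changes, the tokens move one after another, each once. We say that the chain \emph{switches}. Only its first and last tokens can be blocked.

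Put $c=c_{e_i}\geq4$. The utility of $e_i$ in $P_i^s$ is $c-1$ if the first token of answer chain $s$ is there, and $1$ otherwise. For $i<T$, its utility in $E_i$ is $2+c$ with the last token of answer chain $0$ of stage $i+1$, is $2-c$ with that of answer chain $1$, and is $2$ with neither. For $i=T$, it is $c$ with the last token of stage $T+1$, and $0$ without.

Let $b=\ind{r_{i-1}\in R_{i-1}}$. Stage $T+1$ \emph{rests in state $b$} if its chain is settled. Stage $i\leq T$ rests in state $b$ if its chains are settled, $r_i\in P_i^b$, $e_i\in P_i^{1-b}$, and stage $i+1$ rests in state $0$. In that case $r_i$ is with its predecessor, $e_i$ is with its successor, and $E_{i-1}$ holds the last token of answer chain $1-b$. No token of stages $\geq i$ has a step.

We prove the following claim by downward induction on $i$. Let stage $i$ rest in state $b$, and let $r_{i-1}$ enter or leave $R_{i-1}$ and then stay put. Then every maximal sequence of steps in stages $\geq i$ has length at least $2^{T+1-i}$ and leads to rest in state $b'=1-b$. Moreover, the set of chain tokens in $E_{i-1}$ reaches its final value only in the last step.

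The claim is clear for $i=T+1$. For $i\leq T$, the utilities above force the following events.
\begin{enumerate}
\item One first token of a request chain leaves $R_{i-1}$, and then the other enters. Both request chains begin to switch. The last token of request chain $b'$ cannot enter $P_i^{b'}$ while $e_i$ or its successor is there.
\item The last token of request chain $b$ leaves $P_i^b$. Token $r_i$ is barred from $P_i^{b'}$ and moves to $R_i$.
\item By induction, stage $i+1$ passes to rest in state $1$. Until its last step, $e_i$ has utility $c-1$ where it is and at most $2$ elsewhere. So $e_i$ stays, and $r_i$ receives no call. Then $e_i$ moves to $E_i$.
\item Answer chain $b'$ begins to switch, which empties $P_i^{b'}$. The last token of request chain $b'$ enters that room, and $r_i$ follows it.
\item By induction, stage $i+1$ returns to rest in state $0$. Until its last step, $e_i$ has utility at least $2$ in $E_i$ and stays. Then it moves to $P_i^b$, being barred from $P_i^{b'}$, and answer chain $b$ begins to switch.
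\item Answer chain $b'$ has been switching since event 4, and at some time its last token leaves $E_{i-1}$. Only afterwards can the last token of answer chain $b$ enter. With that step, stage $i$ rests in state $b'$.
\end{enumerate}
The only freedom is the interleaving of the switching chains, and some step is available until the last one has been made. Events 3 and 5 give the bound on the length, so the claim holds.

Start with $r_0$ in its private room and stage $1$ at rest in state $0$. The only step moves $r_0$ to $R_0$, where it stays. The claim for $i=1$ gives the first assertion.

Entry and exit utilities of a token are never equal. So a tie could only come from a move between $P_i^0$ and $P_i^1$ by a token $r_i$ or $e_i$ that is alone in its room. This situation occurs only in events 2 and 5, where that move is barred.
\end{proof}

\subsubsection{Random subset sums}

We need a variant of the results of \cite{Lue} in which the target may depend on the subset.

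\begin{lemma}\label{lem:sum}
Let $q\leq4$ and $0<\varepsilon<1/2$. Let $U_1,\dots,U_\ell$ be independent and uniform on $[-1,1]^q$, and fix $z(S)\in[-1,1]^q$ for each $S\subset\{1,\dots,\ell\}$. With probability at least $1-2\exp(-c\ell/\log(1/\varepsilon))$, some $S$ satisfies $\norm{\sum_{j\in S}U_j-z(S)}_\infty\leq\varepsilon$.
\end{lemma}

\begin{proof}
Take a block of $m=\lceil C\log(1/\varepsilon)\rceil$ indices. It has a family of $\lfloor e^{m/200}\rfloor$ subsets with $|S\setminus S'|\geq m/8$ for all distinct members $S,S'$. Indeed, by Hoeffding's inequality, two independent uniform subsets violate this condition with probability at most $e^{-m/32}$.

Put $\pi=(\varepsilon/\sqrt m)^q$. By the local limit theorem, a sum of $t$ independent uniform variables on $[-1,1]$ has density $O(t^{-1/2})$ everywhere and, for large $t$, at least $ct^{-1/2}$ on $[-2,2]$. So each member of the family succeeds with probability of order $\pi$. Conditioning on the $U_j$ with $j\in S\cap S'$ shows that two members both succeed with probability $O(\pi^2)$.

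For large $C$ the family has at least $1/\pi$ members. The second moment inequality then gives a success with probability bounded below by a positive constant. Apply this to $\lfloor\ell/m\rfloor$ disjoint blocks.
\end{proof}

\subsubsection{Independent random weights}

Call a weight matrix \emph{slow} if it has a partition as in Theorem~\ref{thm:all}.

\begin{lemma}\label{lem:box}
For large $n$ there are $k=O(n^{3/4}\log^4n)$ and a box $\mathcal B\subset[-2,2]^{\binom n2}$, with all sides at least $2n^{-7}$, whose uniform random element is slow with probability at least $1-n^{-2}$.
\end{lemma}

\begin{proof}
Use the system above with
\[
T=\lceil n^{1/4}\rceil,\quad \ell=\lceil T\log^2n\rceil,\quad L=2\ell+2,\quad\gamma=4^{-T},\quad\varepsilon=\gamma/100 .
\]

\emph{Points.} Each token has a point. In each cycle, choose one of its two chains, and give the tokens in positions $2,4,\dots,2\ell$ of that chain a second, \emph{spare} point. Each room has $\ell$ pairs of \emph{pool} points, each pair consisting of a regular and a spare point. This uses $O(T\ell^2)=O(n^{3/4}\log^4n)$ points. Distribute the others equally among the rooms as their \emph{cores}, with fewer points left over than there are rooms.

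We shall choose one point for each token and one from each pool pair. Let $B_a$ consist of the core and the chosen pool points of room $a$. Its size $N$ does not depend on $a$, and $\ell/N\to0$. Room $a$ is the cluster formed by $B_a$ and the tokens in it. Every unchosen or leftover point is a cluster by itself. This fixes $k=O(T\ell^2)$.

\emph{Weights.} Put $\hat\beta_v=1/8$ if token $v$ has a spare point, and $\hat\beta_v=1/4$ otherwise. Nominal weights do not distinguish between regular and spare points. They are
\begin{itemize}
\item $1$ within a core, and $3/4$ between a core and the pool of its room;
\item $\hat\beta_u+\hat\beta_v$ between linked tokens;
\item between $v$ and the core of a room $a$ on its list, the common value that makes $\mu(v,B_a)=\hat\beta_v$, which is $\hat\beta_v+1/2+o(1)$;
\item $0$ for all other pairs.
\end{itemize}
Add independent centered uniform variables to these weights. Their half-width is $n^{-2}$ between a token point and a spare pool point, $n^{-5}$ between a spare token point and its predecessor, and $n^{-7}$ otherwise. This defines $\mathcal B$. Condition on the variables of half-width $n^{-7}$.

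\emph{Choice of the token points.} For a link $uv$ with common room $a$, put
\[
z_{uv}=\gamma\bigl((N+2)J_{uv}+h(u,a)+h(v,a)\bigr)=O(n^22^{-T}).
\]
Consider the alternating sum of $w_{uv}-z_{uv}$ around a cycle. The nominal weights cancel. If we use the spare points indexed by $S$, the sum equals $n^{-5}\sum_{j\in S}U_j$ plus a fixed function of $S$ of size $O(n^{-6})$. Here the $U_j$ are independent and uniform on $[-1,1]$. By Lemma~\ref{lem:sum}, we can choose $S$ in each cycle so that the sum is at most $\varepsilon$ in absolute value.

Delete one link from each cycle. On the remaining tree, solve $\beta_u+\beta_v=w_{uv}-z_{uv}$, with $\beta=\hat\beta$ at the root. Then
\begin{equation}\label{eq:levels}
|w_{uv}-z_{uv}-\beta_u-\beta_v|\leq\varepsilon\ \text{ on every link},\qquad|\beta_v-\hat\beta_v|=O(n^{-4}).
\end{equation}

\emph{Choice of the pool points.} Condition also on the variables of half-width $n^{-5}$. Let room $a$ use the spare pool points indexed by $S$. By \eqref{eq:mu}, for each of its at most four tokens $v$,
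\[
(N+1)\bigl(\mu(v,B_a)-\beta_v-\gamma h(v,a)\bigr)=n^{-2}\sum_{j\in S}U_{v,j}+O(n^{-3}).
\]
The $U_{v,j}$ are independent and uniform on $[-1,1]$, and the remainder is a fixed function of $S$. By Lemma~\ref{lem:sum}, we can arrange that
\begin{equation}\label{eq:fields}
|\mu(v,B_a)-\beta_v-\gamma h(v,a)|\leq\varepsilon
\end{equation}
for all these tokens. We have used Lemma~\ref{lem:sum} at most $n$ times, so the total failure probability is at most $2n\exp(-c\log^2n)\leq n^{-2}$.

\emph{The improving moves.} Consider a configuration reachable in Lemma~\ref{lem:relay}. Each room holds at most two tokens. By \eqref{eq:id}, \eqref{eq:levels} and \eqref{eq:fields}, if room $a$ holds the admissible set $S$, then its value is
\[
V(B_a)+\sum_{v\in S}\bigl(\beta_v+\gamma h(v,a)\bigr)+\gamma\sum_{\{u,v\}\subset S}J_{uv},
\]
up to $3\varepsilon$. So an admissible move gains $\gamma$ times the change of $\Psi$, up to $12\varepsilon<\gamma$. It is improving exactly when it is a step.

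If a token enters a room on its list that holds an unlinked token, then \eqref{eq:id} acquires a pair term of at most $-1/(5n)$. All other pair terms of unlinked tokens are negative too, and the remaining changes are $O(n^22^{-T})$. This move is not improving.

For all other moves, \eqref{eq:mu} gives the following offers, up to $o(1)$. For a token, a foreign room is one outside its list.
\begin{center}
\begin{tabular}{lccc}
\hline
point & own cluster & foreign room & any singleton\\
\hline
core & $1/2$ & $-1/2$ & $\leq3/8$\\
chosen pool point & $1/4$ & $-1/2$ & $0$\\
token with $\hat\beta_v=1/4$ & $1/4$ & $-1/2$ & $\leq3/16$\\
token with $\hat\beta_v=1/8$ & $1/8$ & $-1/2$ & $0$\\
\hline
\end{tabular}
\end{center}
None of these moves is improving, and singletons cannot move. Thus the improving moves are exactly the steps, and Lemma~\ref{lem:relay} shows that the matrix is slow.
\end{proof}

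\subsubsection{From weights to perturbed points}

Put $\delta=n^{-12}$, and regard $w\in\mathcal B$ as a symmetric matrix with zero diagonal. Let $x_i(w)\in\mathbb R^n\subset\mathbb H$ be the rows of $\bigl(\frac12(I+\delta w)\bigr)^{1/2}$. Then
\[
\norm{x_i}^2=\tfrac12,\qquad\norm{x_i-x_j}^2=1-\delta w_{ij}.
\]
The matrix square root is $1$-Lipschitz in operator norm on matrices $\succeq I/4$. Hence $\norm{x_i(w)-x_i(w')}\leq\delta n\norm{w-w'}_\infty$, where $\norm{\cdot}_\infty$ is the largest absolute entry.

Fix $\xi$ with $\max_i\norm{\xi_i}\leq n^{-24}=\delta^2$. The data $X_i=x_i(w)+\xi_i$ have the same improving moves as the weights
\[
\Phi(w)_{ij}=\frac{f(\norm{X_i-X_j}^2)-f(1)}{\delta|f'(1)|}.
\]
We have $\norm{X_i-X_j}^2=1-\delta w_{ij}+\nu_{ij}(w)$, where
\[
\nu_{ij}=2\langle x_i-x_j,\xi_i-\xi_j\rangle+\norm{\xi_i-\xi_j}^2
\]
has size $O(\delta^2)$ and Lipschitz constant $O(n\delta^3)$. Also $f(1+t)=f(1)+f'(1)t+\chi(t)$, with $\chi(t)=O(t^2)$ and $\chi'(t)=O(|t|)$, where the constants depend on $f$. It follows that, for $n\geq n_0(f)$, the map $w\mapsto\Phi(w)-w$ has size and Lipschitz constant at most $n^{-11}$ in $\norm{\cdot}_\infty$.

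Let $w$ be uniform on $\mathcal B$. Then $\Phi(w)\notin\mathcal B$ has probability at most $n^2\cdot n^{-11}/n^{-7}=n^{-2}$. The map $\Phi$ is injective, and its inverse is $(1-n^{-11})^{-1}$-Lipschitz. So the inverse multiplies volumes by at most $(1-n^{-11})^{-n^2}\leq2$. By Lemma~\ref{lem:box}, $\Phi(w)$ fails to be slow with probability at most $3n^{-2}\leq1/n$.

Finally, let $\xi$ be random and independent of $w$. The joint failure probability is at most $2/n$. By Fubini's theorem, some fixed $w$ has failure probability at most $2/n$ over $\xi$. The points $x_i(w)$ prove Theorem~\ref{thm:all}.\qed

\end{document}
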